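# A Short Proof that Gossip Averaging Time and Mixing Time Are Comparable

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We consider randomized gossip on $n$ nodes, where in each time slot the endpoints of an i.i.d. random edge average their values. Boyd, Ghosh, Prabhakar and Shah showed that at accuracy $\epsilon=n^{-\delta}$, with $\delta>0$ fixed, the averaging time is $\Theta(\log n+T_{\rm mix}(\epsilon))$. Here $T_{\rm mix}$ is the mixing time of the expected update matrix.**

**We give a short, self-contained proof, with explicit constants for $n\ge3$ and $\epsilon\le1/8$. It needs no rumor spreading bound and no case analysis, and it shows that the term $\log n$ can be dropped.**

## I. Introduction

Let $\mathcal G$ be a graph on $n\ge3$ nodes, and let $P$ be a probability distribution on its edges. Node $i$ starts with a real value $x_i(0)$. In each time slot an edge $\{i,j\}$ is drawn from $P$, independently of the past, and both endpoints take the mean of their two values. Thus $x(t+1)=W(t)x(t)$, where $W(t)$ equals

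$$W_{ij}=I-\tfrac12(e_i-e_j)(e_i-e_j)^T$$

with probability $P_{ij}$. Write $x_{\rm ave}$ for the mean of the initial values, $y(t)=x(t)-x_{\rm ave}\mathbf 1$ for the error, and $\overline W=E[W(t)]$. Vector norms are Euclidean.

Two times are attached to this algorithm in [BGPS04].

- The *averaging time* $T_{\rm ave}(\epsilon)$ is the least integer $T\ge 0$ such that, for all $t\ge T$ and all $x(0)\ne0$,
$$\Pr\left(\|y(t)\|^2\ge\epsilon\|x(0)\|^2\right)\le\epsilon .$$
- The *mixing time* $T_{\rm mix}(\epsilon)$ is the least integer $T\ge0$ such that, for all $t\ge T$,
$$\Delta(t):=\max_i\ \tfrac12\sum_j\left|(\overline W^t)_{ij}-\tfrac1n\right|\le\epsilon .$$

The main theorem of that paper, [BGPS04, Theorem 3], states that for $\epsilon=n^{-\delta}$, with $\delta>0$ fixed,

$$T_{\rm ave}(\epsilon)=\Theta(\log n+T_{\rm mix}(\epsilon)).\tag{1}$$

We prove (1) using only the spectral theorem and the inequalities of Markov, Jensen and Cauchy–Schwarz. Let $\lambda$ be the second eigenvalue of $\overline W$. Once either process has converged, $\lambda^t$ is at most a fixed power of $\epsilon$. Multiplying $t$ by a constant raises this bound to any power we like, which forces the other process to have converged too.

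### A. Related Work

The proof in [BGPS04] has four parts:

1. Two-sided bounds on $T_{\rm ave}$ in terms of $\log\lambda^{-1}$, whose proof is deferred to [BGPS05] (see also [BGPS06]).
2. Quoted bounds on $T_{\rm mix}$ in terms of $1-\lambda$.
3. An $\Omega(\log n)$ bound, for which it cites the work on rumor spreading in [KSSV00].
4. In each direction, a split into the cases $\lambda\le1/4$ and $\lambda>1/4$, in order to compare $\log\lambda^{-1}$ with $1-\lambda$.

We replace the first two parts by two inequalities in $\lambda^t$, each proved in a few lines. The third part is replaced by the value of a trace. The fourth disappears, because we compare powers of $\lambda$ directly.

The individual estimates are known, and our contribution is this shorter route through them. The second moment contraction, followed by Markov's inequality, is due to [BGPS04], [BGPS06]; see also [AL12], [LR19]. Starting from an eigenvector is the method of [BGPS06], and of [MSW22], which bounds mean-square averaging times for uniformly chosen edges. Bounding the expected error below by the error of the expectation appears in [QS23] and [CQS23, Proposition 2.1]. Lemma 2 is a textbook estimate [LP17, Chapter 12], and the trace bound is a weighted form of a bound of Fiedler [Fie73]. We prove every estimate that we use.

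### B. Organization

In §II we bound the probability of a large error, and in §III we prove (1). These two sections contain the whole argument. In §IV we record the eigenvalue bounds on the averaging time that follow as a by-product.

## II. Convergence of gossip averaging

### A. The expected matrix

Each $W_{ij}$ is an orthogonal projection that fixes $\mathbf 1$. Hence $y(t+1)=W(t)y(t)$, the error stays in $\mathbf 1^\perp$, and $\|y(t)\|\le\|y(0)\|\le\|x(0)\|$. Also, $\overline W$ is symmetric, fixes $\mathbf 1$, and has eigenvalues in $[0,1]$. Let $\lambda$ be its largest eigenvalue on $\mathbf 1^\perp$, with unit eigenvector $v\perp\mathbf 1$.

Every $W_{ij}$ has trace $n-1$. So the $n-1$ eigenvalues of $\overline W$ on $\mathbf 1^\perp$ add up to $n-2$, and

$$\lambda\ \ge\ \frac{n-2}{n-1}\ \ge\ \frac12 .\tag{2}$$

### B. High probability bounds

For $\eta>0$, put

$$p(t,\eta)=\sup_{x(0)\ne0}\Pr\left(\|y(t)\|\ge\eta\|x(0)\|\right).$$

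The condition defining $T_{\rm ave}(\epsilon)$ is then $p(t,\sqrt\epsilon)\le\epsilon$.

*Lemma 1:* For all $t\ge0$ and $\eta>0$,

$$\lambda^t-\eta\ \le\ p(t,\eta)\ \le\ \lambda^t/\eta^2 .$$

*Proof:* Since $W(t)^TW(t)=W(t)$,

$$E\left[\|y(t+1)\|^2\mid y(t)\right]=y(t)^T\,\overline W\,y(t)\le\lambda\|y(t)\|^2 .$$

So $E\|y(t)\|^2\le\lambda^t\|x(0)\|^2$, and Markov's inequality gives the upper bound.

For the lower bound, take $x(0)=v$. Then $E[y(t)]=\overline W^tv=\lambda^tv$ and $\|y(t)\|\le1$, so

$$\lambda^t\le E\|y(t)\|\le\eta+\Pr(\|y(t)\|\ge\eta).\qquad\blacksquare$$

## III. Relation to Markov chains

The same quantity $\lambda^t$ controls the chain with transition matrix $\overline W$.

*Lemma 2:* For all $t\ge0$,

$$\lambda^t\ \le\ 2\Delta(t)\ \le\ \sqrt n\,\lambda^t .$$

*Proof:* Let $A=\overline W^t-\mathbf 1\mathbf 1^T/n$, so that $2\Delta(t)=\max_i\sum_j|A_{ij}|$. Reading $Av=\lambda^tv$ at a coordinate where $|v_i|$ is largest gives $\lambda^t\le\sum_j|A_{ij}|$.

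The matrix $A$ has spectral norm $\lambda^t$, so each of its rows has length at most $\lambda^t$. Cauchy–Schwarz gives the upper bound. ■

*Theorem 1:* Let $n\ge3$, $\delta>0$ and $\epsilon=n^{-\delta}\le1/8$, and put $k=\lceil 3+3/(2\delta)\rceil$. Then, for every graph on $n$ nodes and every edge distribution $P$,

$$T_{\rm ave}(\epsilon)\le3\,T_{\rm mix}(\epsilon),\qquad T_{\rm mix}(\epsilon)\le k\,T_{\rm ave}(\epsilon),\qquad \log_2 n\le\frac{3}{2\delta}\,T_{\rm mix}(\epsilon).$$

Consequently,

$$k^{-2}\left(\log_2 n+T_{\rm mix}(\epsilon)\right)\ \le\ T_{\rm ave}(\epsilon)\ \le\ 3\,T_{\rm mix}(\epsilon).\tag{3}$$

*Proof:* Write $m=T_{\rm mix}(\epsilon)$ and $a=T_{\rm ave}(\epsilon)$. By the two lemmas, both are finite if $\lambda<1$. Both are infinite if $\lambda=1$, and then there is nothing to prove.

The lower bounds in the lemmas, together with $\epsilon\le1/8$, give

$$\lambda^m\le2\epsilon\le\epsilon^{2/3},\qquad \lambda^a\le\sqrt\epsilon+\epsilon\le\epsilon^{1/3}.\tag{4}$$

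(The last step is $\epsilon^{1/6}+\epsilon^{2/3}\le 2^{-1/2}+1/4<1$.) The upper bounds in the lemmas now give

$$
\begin{aligned}
p(t,\sqrt\epsilon)&\le\lambda^{3m}/\epsilon\le\epsilon &&\text{for } t\ge3m,\\
\Delta(t)&\le\sqrt n\,\lambda^{ka}\le\sqrt n\,\epsilon^{1+1/(2\delta)}=\epsilon &&\text{for } t\ge ka.
\end{aligned}
$$

Hence $a\le3m$ and $m\le ka$. By (2) and (4), $2^{-m}\le\lambda^m\le n^{-2\delta/3}$, which is the third inequality. Finally, $\log_2n+m\le km\le k^2a$. ■

For fixed $\delta$, the condition $\epsilon\le1/8$ holds as soon as $n\ge8^{1/\delta}$. So (3) proves (1) for every $\delta>0$, with constants that depend only on $\delta$.

The theorem also gives $T_{\rm ave}(\epsilon)=\Theta(T_{\rm mix}(\epsilon))$ in this regime. In fact the term $\log n$ is negligible. The first inequality in (2) implies $\lambda\ge e^{-1/(n-2)}$, so (4) yields $T_{\rm mix}(\epsilon)\ge\frac{2\delta}{3}(n-2)\ln n$.

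## IV. Analysis of averaging time

We did not use the eigenvalue bounds of [BGPS04, Theorem 2], which place the averaging time between $0.5L$ and $3L$, where

$$L=\frac{\log\epsilon^{-1}}{\log\lambda^{-1}} .$$

Two normalizations of these bounds are in print. The conference paper squares the error, as in §I. The journal version [BGPS06] and the survey [DKM+10] do not. Let $T'_{\rm ave}(\epsilon)$ be the unsquared version, defined by the condition $p(t,\epsilon)\le\epsilon$. Lemma 1 treats both.

*Theorem 2:* If $n\ge3$, $\lambda<1$ and $0<\epsilon\le1/4$, then

$$0.5L\ \le\ \frac{\log(2\epsilon)^{-1}}{\log\lambda^{-1}}\ \le\ T'_{\rm ave}(\epsilon)\ \le\ \lceil3L\rceil,\tag{5}$$

$$\frac{\log(\sqrt\epsilon+\epsilon)^{-1}}{\log\lambda^{-1}}\ \le\ T_{\rm ave}(\epsilon)\ \le\ \lceil2L\rceil\ \le\ 3L.\tag{6}$$

*Proof:* By Lemma 1, the condition $p(t,\eta)\le\epsilon$ requires $\lambda^t\le\eta+\epsilon$, and it holds once $\lambda^t\le\eta^2\epsilon$. Take $\eta=\epsilon$ for (5) and $\eta=\sqrt\epsilon$ for (6). The outer inequalities follow from $2\epsilon\le\sqrt\epsilon$, and from $L\ge1$, which holds by (2). ■

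Thus (5) recovers the journal bounds for $\epsilon\le1/4$, with the upper bound rounded to an integer. It also raises the lower constant from $0.5$ to $1-o(1)$ as $\epsilon\to0$.

For the squared error, the lower constant in (6) is $0.5-o(1)$. We do not prove the exact constant $0.5$ printed in [BGPS04] for that normalization, and Theorem 1 does not need it.

That printed bound cannot hold for all $\epsilon\in(0,1)$. Take a path on six nodes, give the middle edge probability $q=1/400$ and the other four edges equal probabilities, and set $\epsilon=1-q$. Any $y\perp\mathbf 1$ changes by at least $\|y\|/(5\sqrt6)$ across some edge, and averaging on that edge lowers $\|y\|^2$ by at least $\|y\|^2/300$. Every edge has probability at least $q$, so $T_{\rm ave}(\epsilon)\le1$. But the test vector $(1,1,1,-1,-1,-1)$ gives $\lambda\ge1-q/3$. Hence $\lambda^2>\epsilon$, that is, $0.5L>1$.

## V. Conclusion

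The failure probability of pairwise gossip and the distance of the associated chain from equilibrium are both controlled, above and below, by $\lambda^t$. At accuracy $n^{-\delta}$ with $\delta$ fixed, raising these bounds to a constant power shows that the averaging time and the mixing time have the same order. The trace of the update matrix accounts for the term $\log n$.
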